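# GP-UCB Is Not Minimax Optimal for Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Matérn kernels on the unit cube, the best regret guarantee for GP-UCB exceeds the minimax rate by a power of the horizon $T$. This loss is known to be real for valid confidence widths of polynomial size. It has remained open whether the logarithmic widths used in practice remove it. We show that they can make it far worse. For every dimension $d\ge3$ and non-integer smoothness $\nu>3$, GP-UCB with polylogarithmic width and regularization has worst-case regret $T/\mathrm{polylog}(T)$ under conditionally subGaussian noise. Consequently, no tuning in a broad class, anytime or horizon-dependent, attains the minimax exponent. The proof builds an objective on which the algorithm's own small selection biases add up and make it discard the maximizer.

## 1 Introduction

In the kernelized bandit problem, a learner chooses actions $X_t\in\mathcal X$ and observes $Y_t=f(X_t)+\epsilon_t$. The objective $f$ lies in a reproducing kernel Hilbert space (RKHS) $H$, and performance is measured by the regret $R_T=\sum_{t\le T}(\max f-f(X_t))$. We work in the model of Chowdhury and Gopalan (2017) and Whitehouse, Wu and Ramdas (2023).

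**Assumption 1.** (a) $\|f\|_H\le D$. (b) Given $X_{1:t}$ and $Y_{1:t-1}$, the noise $\epsilon_t$ is $\tau$-subGaussian.

The benchmark case is the Matérn kernel of smoothness $\nu$ on the unit cube in $\mathbb R^d$. Its minimax regret is $\widetilde\Theta(T^{\frac{\nu+d}{2\nu+d}})$, and elimination algorithms attain it (Scarlett et al., 2017; Li and Scarlett, 2022). For the more widely used GP-UCB (Srinivas et al., 2010), Whitehouse et al. proved the bound $\widetilde O(T^{\frac{\nu+2d}{2\nu+2d}})$. They conjectured that the algorithm cannot reach the minimax rate.

Wang and Zhang (2026) confirmed this for polynomially growing widths that give valid confidence bounds. Such widths explore too much. That argument does not exclude logarithmic widths, which are the ones sought by Vakili, Scarlett and Javidi (2021). The remaining question, recorded as open by Xu (2026), is whether GP-UCB becomes minimax optimal when it explores less.

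### 1.1 Contributions

We answer negatively for all $d\ge3$ and all non-integer $\nu>3$.

1. In Section 3, we construct an objective on which GP-UCB, run over the whole cube, treats many small regions as nearly independent arms. Kernel extrapolation then amplifies the selection biases of these arms at the maximizer.
2. In Section 4, we show that polylogarithmic tuning has regret $T/\mathrm{polylog}(T)$ on this instance (Theorem 1). Combined with an over-exploration bound, this rules out the minimax exponent for every regular tuning (Theorem 2). Neither result assumes that confidence bounds are valid.

## 2 Background and Problem Statement

**Notation.** The Matérn kernel $k$ has $k(x,x)=1$ and spectral density proportional to $(\varkappa^2+|\zeta|^2)^{-\nu-d/2}$. Let $H$ be its RKHS on $\mathbb R^d$. Restriction to the cube does not increase the norm. For a regularization parameter $\rho>0$ and a linear functional $\Lambda$, set
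$$\|F\|_t^2=\rho\|F\|_H^2+\sum_{i\le t}F(X_i)^2,\qquad \sigma_t(\Lambda)=\sup_{\|F\|_t\le1}|\Lambda F|.$$
The associated inner products are $\langle\cdot,\cdot\rangle_t$ and $\mathrm{cov}_t$. We write $[x]$, or just $x$, for evaluation at $x$. Thus $\sqrt\rho\,\sigma_t(x)$ is the usual posterior standard deviation. The *width* of the action $X_i$ is $\sigma_{i-1}(X_i)$. The ridge estimator $f_t$ satisfies
$$\langle f_t-f,F\rangle_t=\sum_{i\le t}\epsilon_iF(X_i)-\langle f,F\rangle_0\qquad(F\in H).\tag{1}$$

**The algorithm.** Given a deterministic schedule $(\beta_t)_{t\ge0}$, define the index $I_t(\Lambda)=\Lambda f_t+\beta_t\sigma_t(\Lambda)$, which is sublinear in $\Lambda$. GP-UCB plays
$$X_{t+1}\in\arg\max_{x\in\mathcal X}I_t(x),$$
with any fixed tie-breaking rule. We write $\lambda_t=\max_xI_t(x)$.

**Basics on Sobolev spaces.** Let $H_\alpha$ be the Sobolev space of order $\nu+d/2+\alpha$, so that $H=H_0$. We use these standard facts, with $r\le1$.

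**Fact 1.**

(a) $H_\alpha$ embeds in the Hölder space $C^{\nu+\alpha}$ if $\nu+\alpha>0$ is not an integer. In particular, $|F|+r|\nabla F|\le Cr^\nu\|F\|_H$ when $F$ is supported in a ball of radius $r$.

(b) Let $\psi$ be smooth and compactly supported. If the bumps $\psi_j=\psi((\cdot-x_j)/r)$ have disjoint supports, then $\|\sum c_j\psi_j\|_H\le Cr^{-\nu}|\mathbf c|$.

(c) (Dupont and Scott, 1980.) Take balls of radius $r$ with bounded overlap, and standard cutoffs $\chi_j$ equal to one on them. For each $F\in H$, there are polynomials $\pi_j$ of bounded degree with $\sum_j\|\chi_j(F-\pi_j)\|_H^2\le C\|F\|_H^2$.

(d) (Commutator estimate.) If $0\le\psi\le1$, then $\|\psi F\|_H\le\|F\|_H+C\|\nabla\psi\|_{C^n}\|F\|_{H_{-1}}$ for some $n=n(\nu,d)$.

## 3 A Hard Instance on the Cube

**Scales.** Let $L$ be a large integer that bounds the tuning parameters. Put
$$N=L^{2C_1},\quad M=N^{C_2},\quad K=M^{C_3},\quad b=K^{-C_4},\quad a=b^{C_5},$$
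where $C_1,\dots,C_5$ are sufficiently large integers depending on $\nu,d$. Further set
$$\kappa=N^{-0.1},\quad\mu=N^{-0.37},\quad \delta=b^{-15}a^{(\nu-1)/2},\quad\eta=\kappa\delta a^{\nu-1}=\kappa b^{30}\delta^3,\quad\ell=\eta^{1/\nu}.$$

We write $A\lesssim B$ for $A\le L^CB$. The symbols $\lesssim_N,\lesssim_M,\lesssim_K$ allow a power of $N,M,K$ instead. Generic exponents $C,c>0$ never depend on $C_1,\dots,C_5$. Constants and logarithms are absorbed by taking $L$ large. The symbol $\xi$ denotes any quantity of size at most $K^{-c}$. Thus $\xi$ absorbs fixed powers of $M$, and $a^c$ absorbs fixed powers of $1/b$. Since $\nu>3$,
$$\delta\le a^c\ell,\qquad \ell\le a^{1+c}.$$

**Sites.** Write $x=(v,y,u)\in\mathcal X=[0,1]\times[-\frac12,\frac12]^2\times[0,1]^{d-3}$. Let $q=\lfloor\nu\rfloor-1$, $h=a/N$, $R=MNa$ and $l_j=j\bmod(q+1)$. We place three kinds of sites in the $y$-plane:

- the *sources* $z_j=(ja,l_jh)$, for $1\le j\le N$;
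- the *anchors* $(jR,l_jh)$, for $1\le j\le(q+1)^2$;
- the *target* $z_*=(0,\sqrt N h)$.

**The objective.** Define
$$\delta(y)=\delta\Big(1+\frac{y_1}{Na}-\frac{(1-2b)y_2}{\sqrt Nh}\Big),\qquad m(y)=\frac\eta\delta\Big(1-\frac{2y_2}{\sqrt Nh}\Big),$$
$$E(x)=bv(v-\delta(y))^2+b\sum_iu_i,\qquad W(x)=b\Big(\sum_{\text{sites }z}\big(|x-(0,z,0)|^2+\ell^2\big)^{-\nu/2}\Big)^{-1}.$$
With $\Delta=E+W$, the objective is
$$f(x)=\chi(v)\big[(v-\delta(y))\,m(y)-\Delta(x)\big].$$
Here $\chi$ is nonincreasing, smooth on $v<\frac12$, equal to $1$ for $v\le\frac14$, and equal to $(\frac12-v)_+^{\lceil\nu\rceil+d+1}$ for $v\ge\frac13$.

Above a point $y$ lie the *floor point* $y^-=(0,y,0)$ and the *ridge point* $y^+=(\delta(y),y,0)$. Their contrast is
$$G_yF=F(y^-)-F(y^+)=-\delta(y)g_F(y),\qquad g_F(y)=\int_0^1\partial_vF(\theta\delta(y),y,0)\,d\theta .$$
The *pit* $B_z$ consists of the points with nearest site $z$, with $v\le\delta(y)/2$, and with $\Delta\le\eta b^{-1/2}$. Put $\eta_z=\delta(z)m(z)$. This lies in $[\eta/2,2\eta]$ at sources, has order $M\eta$ at anchors, and equals $-2b\eta$ at the target. We abbreviate the subscripts $z_j,z_*$ to $j,*$, and set $G=(G_1,\dots,G_N)$.

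**The noise.** There is no noise up to the first time $t_1$ with $\lambda_{t_1}\le\beta_{t_1}\mu\eta$. Lemma 4 supplies a set $J$ of sources. Each $j\in J$ receives an independent symmetric random walk with steps $\pm\tau$, stopped when it hits $A$ or $-A'$. These thresholds are multiples of $\tau$ with $A\asymp L^{-C_6}/\eta$ and $A'\asymp\mu A$, where $C_6$ is large and independent of $C_1,\dots,C_5$. After time $t_1$, the noise at an action in $B_j$ is the next step of walk $j$. All other noise is zero, so Assumption 1(b) holds.

## 4 Regret Lower Bounds for GP-UCB

Fix $d\ge3$, a non-integer $\nu>3$, any lengthscale, and any $D,\tau>0$.

**Theorem 1.** There are constants $C=C(\nu,d)$ and $L_0$ such that the following holds. Let $L\ge L_0$, and suppose that up to time $T$,
$$L^{-1}\le\rho,\beta_t\le L,\qquad \beta_{t-1}\le\beta_t\le(1+L/t)\beta_{t-1}.$$
Then some instance satisfying Assumption 1 has, with probability at least $1-1/L$,
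$$R_T\ge L^{-C}T-1.$$

For fixed $\rho$, this gives $R_T\ge T/\mathrm{polylog}(T)$ for the anytime schedules $\beta_t\propto\log^p(t+2)$. It does the same for constant widths polylogarithmic in $T$.

**Theorem 2.** There is $\epsilon=\epsilon(\nu,d)>0$ such that the following holds for every $\epsilon_0\in(0,1)$ and all large $T$. Suppose that $\rho$ and $(\beta_t)$, which may depend on $T$, satisfy
$$\epsilon_0\le\rho\le T^{1-\epsilon_0},\qquad\beta_0\ge\epsilon_0\sqrt\rho,\qquad\beta_{t-1}\le\beta_t\le\big(1+\tfrac1{\epsilon_0t}\big)\beta_{t-1}.$$
Then some instance satisfying Assumption 1 has $R_T\ge T^{\frac{\nu+d}{2\nu+d}+\epsilon}$ with probability at least $1/2$.

**Proof sketch for Theorem 1.** A pit is a continuum of actions, so it is not automatically a single arm. However, greedy sampling equalizes the posterior variance along the ridge above each pit. A log-determinant comparison then shows that $n$ actions in $B_j$ are worth almost exactly $n$ direct observations of $G_j$.

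Once the noise starts, a source with positive noise is sampled more, which dilutes that noise. Each source therefore acquires a small negative bias. The estimate of $G_*$ extrapolates from the sources with weights whose $\ell_1$ norm is about $\sqrt N$ times their $\ell_2$ norm. The biases add in $\ell_1$, while the posterior deviation adds in $\ell_2$. As a result, the target pit looks worse than the ridge above it even after the exploration bonus. Since $f\le0$ outside that pit and $\max f\ge b\eta$, almost every round costs $b\eta$. Full proofs are in Appendices B–D.

## 5 Conclusion

For smooth Matérn kernels on the cube, wide confidence bounds make GP-UCB explore too much, and narrow ones let it discard the maximizer. Neither attains the minimax rate.

The result has limits. Our noise is a bounded martingale difference sequence with history-dependent variance, so the i.i.d. case remains open. We do not cover $\nu\le3$, integer $\nu$, $d\le2$, data-dependent widths, or time-varying $\rho$. The hard objective depends on $L$ and the exponent $C$ is large, so the theorems concern worst-case rates and do not predict behavior at practical horizons.

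## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Ben Yahmed, M. Abeille, D. Janz, C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
- T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp. 34, 1980.
- N. Hamidi, M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
- X. Nie, X. Tian, J. Taylor, J. Zou. Why adaptively collected data have negative bias and how to correct for it. AISTATS, 2018.
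- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. ICML, 2010.
- S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.
- S. Vakili, J. Scarlett, T. Javidi. Open problem: Tight online confidence intervals for RKHS elements. COLT, 2021.
- L. Wang, Y. Chen, J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.
- W. Wang, X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386, 2026 version.
- J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.
- H. P. Wynn. The sequential generation of D-optimum experimental designs. Ann. Math. Statist. 41, 1970.
- Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

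## A Related Work

The closest result is the lower bound of Wang and Zhang (2026). The second case in our proof of Theorem 2 is a noiseless version of their argument. Xu (2026) proves linear regret for two specific calibrations on a non-Matérn example. Ben Yahmed et al. (2026) show that LinUCB with a small constant width fails on a polygon.

The idea that many small adaptive biases can accumulate in one direction appears in Hamidi and Bayati (2020), Lattimore (2023), and Hu and Simchi-Levi (2026). Those works construct the features, together with the action sets or the sampling rule. Here the kernel, domain and sampling rule are all prescribed. The negative bias of bandit sample means is well known (Nie et al., 2018; Wang, Chen and Lu, 2026). Lemma 1 follows the truncation method of Vakili, Khezeli and Picheny (2021), and Lemma 8 is in the spirit of Wynn (1970).

Our noise model does not change the minimax benchmark. Batched elimination uses weighted noise sums whose weights are fixed before each batch, and these remain subGaussian under Assumption 1.

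## B Technical Lemmas for Theorem 1

We extend the schedule as a constant beyond $T$. We also fix a small $\alpha_0>0$ such that $[\nu-\alpha_0,\nu+\alpha_0]$ contains no integer.

### B.1 Information and geometry

**Lemma 1.**

(a) Any set of rounds with Gram matrix $\mathbf K$ satisfies $\sum\log(1+\sigma_{i-1}(X_i)^2)\le\log\det(I+\mathbf K/\rho)$.

(b) Suppose the unit ball of an RKHS is bounded by $B$ in $C^{\nu'}$. Then $n$ points in $n_0$ cubes of side $r\le1$ satisfy $\log\det(I+\mathbf K)\le Cn_0\log(2+nB^2)+CnB^2r^{2\nu'}$.

(c) For $s\le1$, a cube of side $c\min\{1,(\sqrt\rho s)^{1/\nu}\}$ contains at most $Cs^{-2}\log(2+1/(\rho s^2))$ actions of width at least $s$.

(d) Let $\Psi$ be $n_0$ independent functionals, with precision matrix given by $\mathbf c^\top P_t\mathbf c=\min\{\|F\|_t^2:\Psi F=\mathbf c\}$. Let $\sigma_t(x|\Psi)$ be the $\sigma_t$-distance from $[x]$ to their span. Then
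$$\frac{\det P_{t+1}}{\det P_t}=\frac{1+\sigma_t(X_{t+1})^2}{1+\sigma_t(X_{t+1}|\Psi)^2}.$$
Hence the *explained variances* $\sigma_i(X_{i+1})^2-\sigma_i(X_{i+1}|\Psi)^2$, for $i<t$, sum to at most $n_0(1+1/\rho)\log(1+t/\rho)$.

*Proof.* Part (a) is the determinant identity of Abbasi-Yadkori et al. (2011), since discarding rounds increases widths.

For (b), split each evaluation into a Taylor part and a remainder. Then $\mathbf K\preceq2\mathbf K_1+2\mathbf K_2$, where $\mathbf K_1$ has rank at most $Cn_0$ and trace at most $CnB^2$, and $\operatorname{tr}\mathbf K_2\le CnB^2r^{2\nu'}$. Now use subadditivity of $\log\det(I+\cdot)$. Part (c) follows from (a) and (b).

The identity in (d) is the symmetry of Gaussian mutual information. The bound follows from $P_t\preceq(1+t/\rho)P_0$. ∎

**Lemma 2.**

(a) $\|f\|_H\lesssim_Nb$.

(b) On $B_z$ we have $|y-z|\le\ell/b$, $v\le b^{26}\delta$ and $|u|\le\eta/b^2$. Moreover, $f=-\eta_z-\Delta+O(b^3\eta)$ and $W(y^\pm)=W(x)+O(a^c\eta)$.

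(c) Everywhere on $\mathcal X$, $v^3+|\delta(y)|^3+|u|\le b^{-C}\Delta$.

(d) Outside the pits, $\min\{a^c,|v-\delta(y)|(a+|y|)^{\nu-1}\}\lesssim_Mb^{1/2}\Delta$. There, $f=-(1+O(b^{1/3}))\chi\Delta$.

In particular, $f\le0$ outside $B_*$, and $b\eta\le f(z_*^-)\le\max f\le3b\eta$.

*Proof.* Let $\mathsf d$ be $\ell$ plus the distance to the sites. Then $b\mathsf d^\nu\lesssim_NW$ and $|\partial^\alpha W|\le C_\alpha b\,\mathsf d^{\nu-|\alpha|}$. Extend $f$ with a fixed cutoff outside the cube. A dyadic partition of unity around the sites splits $W$ into $O(N\log(1/\ell))$ bumps of norm $O(b)$. The other terms are polynomials with coefficients $O(b)$. This proves (a). Part (b) follows from $\Delta\le\eta b^{-1/2}$, $\delta(y)\ge b\delta$ and the gradient bound on $W$.

Next, $\Delta\gtrsim_Nb\eta$, and
$$a+|y|\lesssim_Ma+(\Delta/b)^{1/\nu},\qquad|\delta(y)|\lesssim_N\tfrac\delta a(a+|y|),\qquad|v-\delta(y)|\le C(\Delta/b)^{1/3}+3|\delta(y)|.$$
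These give (c), because $\delta^3\le b^{-C}\eta$ and $\delta^3\le a^\nu$.

For (d), we may assume $\Delta\le b^{C}$ for a large $C$. Up to a factor $M^C$, the product is at most
$$(\Delta/b)^{1/3}a^{\nu-1}+(\Delta/b)^{4/3-1/\nu}+(\delta/a)\Delta/b+\delta a^{\nu-1}.$$
The first three terms are at most $b\Delta$. The last equals $\eta/\kappa$, which suffices if $\Delta>\eta b^{-1/2}$. Otherwise $v>\delta(y)/2>0$, so $|v-\delta(y)|\le(\Delta/b)^{1/3}$ and that term is absent. The claim about $f$ follows from $|m(y)|\lesssim_N\min\{a^{\nu-2},(a+|y|)^{\nu-1}\}$. ∎

**Lemma 3.** Put $\mathsf m=|GF|/\delta+a^{\nu-1}\|F\|_H$. Then:

(a) $|\partial^\alpha g_F(y)|\lesssim_N\mathsf m\,a^{1-\nu}(a+|y|)^{\nu-1-|\alpha|}$ for $|\alpha|\le q$.

(b) $|g_F(z_j)|\le C\max_{\text{anchors}}|g_F|+CR^{\nu-1}\|F\|_H$.

(c) $|G_*F|\le C\omega_0\delta\mathsf m$, where $\omega_0=bN^{(q-1)/2}$.

*Proof.* We have $\|g_F\|_{C^{\nu-1}}\le C\|F\|_H$. The first $(q+1)^2$ sources form $q+1$ rows of $q+1$ points, and so do the anchors. Lagrange interpolation of the Taylor polynomial of $g_F$ gives (a) and (b).

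For (c), let $\nabla^r(y_1)$ be the $r$th forward difference of $g_F(y_1,\cdot)$ at $0$, with step $h$. Apply Fact 1(c) to balls of radius $Ca$, and interpolate along each row. This gives $\sum_{j=0}^N|\nabla^r(ja)|^2\le C\mathsf m^2$ for $r\le q$. Since $q\ge2$,
$$|\nabla^q(0)-\nabla^q(ja)|\le Ch^q(Na)^{\nu-1-q}\|F\|_H\le C\mathsf m/N.$$
Averaging over $j$ yields $|\nabla^q(0)|\le C\mathsf m/\sqrt N$. Newton's formula gives
$$g_F(z_*)=\sum_{r\le q}\binom{\sqrt N}{r}\nabla^r(0)+O\big((\sqrt Nh)^{\nu-1}\|F\|_H\big)=O(N^{(q-1)/2}\mathsf m).$$
Multiply by $\delta(z_*)=2b\delta$. ∎

The next lemma provides functions that move the source pits and almost nothing else.

**Lemma 4.** There is a linear map $\mathbf c\mapsto\phi_{\mathbf c}\in H$ with $G\phi_{\mathbf c}=\mathbf c$ and the following properties.

(a) The matrix defined by $\mathbf c^\top\Omega\mathbf c=\|\phi_{\mathbf c}\|_0^2$ satisfies $\eta^{-2}I\lesssim_M\Omega\lesssim\kappa^2\eta^{-2}I$. If $G_zF=0$ at every anchor, then $\|\phi_{GF}\|_H\le(1+\xi)\|F\|_H$.

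(b) On each pit, $\phi_{\mathbf c}=G_z\phi_{\mathbf c}+O(b^3|\mathbf c|)$. At anchors, $|G_z\phi_{\mathbf c}|\le b^3|\mathbf c|$.

(c) $\phi_{\mathbf c}$ vanishes at ridge points and for $v\ge\frac14$. Outside the pits, $|\phi_{\mathbf c}|\lesssim_M(|\mathbf c|/\eta)\min\{a^c,b^{1/2}\Delta\}$.

(d) Write $G_*\phi_{\mathbf c}=\omega\cdot\mathbf c$. Then $|\omega|\le C\omega_0$, and $\omega_j\asymp\omega_0/\sqrt N$ on a set $J$ of at least $cN$ sources.

*Proof.* Normalize $|\mathbf c|=\eta$. Let $\phi^0$ minimize $\|F\|_H$ subject to $GF=\mathbf c$ and $G_zF=0$ at the anchors. The bumps $v\psi((x-z_j^-)/a)$ show that $\|\phi^0\|_H\le C\kappa$. Lemma 3(b) shows that $\|\phi^0\|_H\gtrsim_M1$.

We claim that $\|\phi^0\|_{H_{-\alpha_0}}\le a^c$. The functionals $F\mapsto\partial^\alpha g_F(0)$, for $|\alpha|\le q$, have representers $r_\alpha$ that are bounded in $H_{\alpha_0}$. As $a\to0$, they converge to the independent functionals $\partial_v\partial_y^\alpha F(0)$. So any $F$ in the unit ball of $H_{\alpha_0}$ equals $\sum O(1)r_\alpha+F'$, where $|g_{F'}(y)|\le C|y|^{\nu-1+\alpha_0}$.

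Lemma 3(a) gives $|\langle\phi^0,r_\alpha\rangle_H|\le a^c$. By Fact 1(b), some $F''$ of norm at most $a^c$ has the same contrasts as $F'$ at sources and anchors. Minimality gives $\langle\phi^0,F'\rangle_H=\langle\phi^0,F''\rangle_H$. The claim follows by duality, and it implies $\|\phi^0\|_{C^3}\le a^c$.

Let $\chi_1$ be a smooth cutoff from $1$ on $v\le\frac18$ to $0$ on $v\ge\frac14$. Put
$$\phi(x)=\tfrac12\chi_1(v)\big[\phi^0(v-\tfrac12\delta(y),y,u)-\phi^0(\tfrac32\delta(y)-v,y,u)\big].$$
Both changes of variables are affine, with linear parts within $a^c$ of isometries. With Fact 1(d), this gives $\|\phi\|_H\le\|\phi^0\|_H+a^c$. Taylor's formula and Lemma 2(c) give
$$\phi(x)=\chi_1(v)(v-\delta(y))g_{\phi^0}(y)+O(a^c\Delta).$$
In particular, $G\phi=\mathbf c+O(a^c\eta)$. Composing with a matrix $I+O(a^c)$ makes this exact. Parts (a)–(c) now follow from Lemmas 2 and 3(a).

Lemma 3(c) gives $|\omega|\le C\omega_0$. Take $F=v(y_2/h)^q\psi(x/R)$, where $\psi$ equals one near $0$ and is supported in the ball of radius $\frac12$. Then $\|F\|_H\le CR^{1+q-\nu}h^{-q}\le a^{1-\nu}$. Applying Lemma 3(c) to $F-\phi_{GF}$ yields
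$$\sum_j\omega_j\delta(z_j)l_j^q=2\delta\omega_0\sqrt N+O(\delta\omega_0).$$
Thus $\sum_j\omega_j^+\ge c\omega_0\sqrt N$. For a large $C'$, the entries outside $[1/C',C']\cdot\omega_0/\sqrt N$ supply at most half of this sum, by the bound on $|\omega|$. The remaining entries form $J$. ∎

Let $n_j(t)$ count the actions in $B_j$ up to time $t$. Set
$$Q_t=\Omega+\operatorname{diag}(n_j(t)),\qquad p_j(t)=(Q_t)_{jj}.$$
Call a run *confined* if every action $x$ has width at least $|f(x)|/(8L)$, and every action in $B_*$ has width at least $\eta/(8LN)$.

**Lemma 5.** Suppose the run is confined up to time $t$.

(a) The actions with $v\le\frac14$ have width $\gtrsim\Delta$. After removing $b^{-C}$ of them, their squared widths sum to at most $b^{-2/3}$. In particular, there are at most $b^{-3}\eta^{-2}$ such actions.

(b) Let $\tilde c_i=c_j$ if $X_i\in B_j$, and $\tilde c_i=0$ outside the source pits. Then $\sum_{i\le t}(\phi_{\mathbf c}(X_i)-\tilde c_i)^2\le\xi|\mathbf c|^2/\eta^2$. Hence $\|\phi_{\mathbf c}\|_t^2=(1\pm\xi)\mathbf c^\top Q_t\mathbf c$.

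(c) If $t\gtrsim(b/\eta)^{2+d/\nu}$, then some $i\in[(1-a^c)t,t)$ has $|f(X_{i+1})|\le3b\eta$. On this window, $\beta$ varies by a factor at most $1+a^c$.

*Proof.* The lower bound on widths follows from Lemma 2. Let $s\le b^C$ with $C$ large. On $\{\Delta\lesssim s\}$, the point $y$ is within $N^C(s/b)^{1/\nu}$ of a site. Also, $v$ is within $s^{1/\nu}$ of $0$ or $\delta(y)$, and $|u|\le s^{1/\nu}$. So $N^Cb^{-2/\nu}$ cubes of side $s^{1/\nu}$ cover this set. Summing Lemma 1(c) over dyadic widths gives (a), since $2/\nu<2/3$. Larger widths occur at most $b^{-C}$ times.

For (b), use Lemma 4 and part (a). In units of $|\mathbf c|^2/\eta^2$, actions outside the pits contribute $\lesssim_Mb^{1/3}$. Source and anchor pits contribute $O(b^3)$. The target pit contributes $\lesssim_Nb^{4/3}$.

For (c), the points with $\frac14\le v\le\frac12$ and $|f|\le s$ lie in a slab of thickness $C(s/b)^c$. Lemma 1(c) and part (a) then show that at most $a^c\eta^{-2-d/\nu}$ actions have $|f|>3b\eta$. The last claim follows from the regularity of $\beta$. ∎

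For $x\in B_z$, define
$$D_x=[x]-[y^-],\qquad\theta_x=[x]-G_z=[y^+]+D_x+(G_y-G_z).$$
Call time $t$ *tame* if $f_t-f=\phi_{\mathbf c}+e$ with $|\mathbf c|_\infty\le\eta/100$ and $\|e\|_t\le\beta_t/100$. At a tame time,
$$(\beta_t-\|e\|_t)\sigma_t(x)\le\lambda_t-f(x)-\phi_{\mathbf c}(x)\qquad(x\in\mathcal X).\tag2$$
At $x=X_{t+1}$, the reverse inequality holds with $\beta_t+\|e\|_t$. Taking $v\ge\frac12$ in (2) shows that $\lambda_t\ge0$.

**Lemma 6.** If $t$ is tame and $\lambda_t\lesssim\eta/b$, then every $x\in B_z$ satisfies
$$\sigma_t(G_y-G_z)\le a^c\eta,\qquad|(G_y-G_z)f_t|\le b^2\eta,\qquad I_t(D_x)\le b^2\eta,$$
$$(\beta_t-\|e\|_t)\sigma_t(\theta_x)\le\lambda_t+\Delta(x)+O(b^2\eta).$$

*Proof.* By (2), $\sigma_t\lesssim\Delta+\eta/b$ on $\mathcal X$. The first bound follows from Lemma 3(a), since $|y-z|\le a^{1+c}$. The second follows from Lemmas 2(b) and 4(b).

For the third, take $F=f_t+\beta_tF'$ with $\|F'\|_t\le1$. On $0\le\theta\le b^{-10}$, the function $F(y^-+\theta(x-y^-))-F(y^-)$ is within $a^c\eta$ of its Taylor polynomial $p$. Since $F\le\lambda_t$ and $|F|\lesssim\Delta+\eta/b$, we have $p\lesssim\eta/b$ and $|p|\lesssim\eta b^{-11}$. Markov's polynomial inequality gives $|p''|\lesssim b^9\eta$. Therefore
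$$p(1)\le b^5p(b^{-5})+b^{-5}\max|p''|\lesssim b^4\eta.$$
Take the supremum over $F'$. The last bound combines this with $D_x(f+\phi_{\mathbf c})=-E(x)+O(b^2\eta)$ and with (2) at $y^+$. ∎

### B.2 The noiseless phase

For $t\le t_1$, equation (1) gives $\|f_t-f\|_t\lesssim_Nb$, so $t$ is tame with $\mathbf c=0$. Write $b'$ for quantities $\lesssim_Nb$, and define
$$s_t=\max\Big\{\mu\eta,\ \min_{i\le t}\frac{\lambda_i}{\beta_i}\Big\},\qquad s_+=\frac{\sqrt M(\delta R^{\nu-1})^2}{\eta},\qquad\gamma_z=\frac{\eta_z}{\beta_t}.$$
Note that $M\eta\le s_+\lesssim_M\eta$. Let $t_0$ be the first time with $s_t\le s_+$.

**Lemma 7.** The run is confined up to $t_1$, and $\eta^{-2-d/\nu}\le t_1\le\eta^{-C}$. For $t<t_1$,
$$\sigma_t(X_{t+1})\ge(1-b')\big(s_t-f(X_{t+1})/\beta_t\big).\tag3$$
For $t\le t_1$ with $s_t\le\eta/b$,
$$\sigma_t(x)\le(1+b')\big(s_t-f(x)/\beta_t\big),\qquad\sigma_t(\theta_x)\le(1+b')\big(s_t+\Delta(x)/\beta_t\big),\tag4$$
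where the second bound is for $x$ in a pit. Finally, $n_j(t_0)\lesssim1/(\eta s_+)$ and $n_j(t_1)\lesssim\eta^{-2}$.

*Proof.* The reverse of (2) gives (3) and confinement. Lemma 1(c) then bounds $t_1$ from above.

Some cube of side $r\asymp(t+1)^{-1/(2\nu+d)}$ in $\{v\ge\frac12\}$ holds $O(tr^d)$ actions. Testing with a bump there and using (2) gives $s_t\gtrsim r^\nu$. This bounds $t_1$ from below. It also makes Lemma 5(c) applicable whenever $s_t\le\eta/b$.

Let $i$ be the round that lemma provides. Applying (2) to the point $X_{i+1}$ at all earlier times gives $\lambda_i/\beta_i\le(1+b')s_i$. So some time in $[i,t]$ has $\lambda/\beta\le(1+b')s_t$. Inequality (2) and Lemma 6 at that time give (4), because widths decrease with time.

Suppose $t<t_1$, $x=X_{t+1}\in B_j$ and $s_t\le\eta b^{-1/2}$. Then (3) and (4) give
$$\sigma_t(x)^2-\sigma_t(\theta_x)^2\ge(1-\xi)\Big(\gamma_j^2+2\gamma_j\big(s_t+\Delta(x)/\beta_t\big)\Big).\tag5$$
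The left side is at most the variance explained by $G_j$, so its sum is $\lesssim1$ by Lemma 1(d). By Lemma 5(a), the earlier actions in $B_j$ number at most $\xi/\eta^2$. Both counts follow. ∎

For a site $z$, let $\mathsf Q$ be the square of side $w=K^3s_+^{1/\nu}$ centered at $z$. Let $\bar\theta_z$ be the average of $[y^+]$ over $\mathsf Q$. On this square, $W(y^\pm)\lesssim_Kb\eta$.

**Lemma 8.** For $t_0\le t\le t_1$ and every source or anchor $z$,
$$\sigma_t(\bar\theta_z)\le\xi\eta,\qquad\sigma_t(G_z)^2\le\gamma_z^2+2\gamma_zs_t+\xi\eta^2.$$

*Proof.* Put $r=w/K$ and $r'=w/K^2$. Let $k'$ be obtained from $k$ by replacing $\varkappa$ with $1/r'$ in the spectral density, so that $\|\cdot\|_H\le\|\cdot\|_{k'}$. On the $y$-plane, $k'/\rho$ has spectral density $\mathsf S(\zeta)=c\rho^{-1}(r'^{-2}+|\zeta|^2)^{-\nu-1}$. The variance under a uniform design is
$$V(n)=\frac1{4\pi^2}\int\frac{d\zeta}{n/w^2+1/\mathsf S(\zeta)}\asymp\frac{\min\{\ell_n,r'\}^{2\nu}}\rho,\qquad\text{where }n=\rho w^2\ell_n^{-2\nu-2}.$$
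In particular, $V\lesssim_K\eta^2$. *Count* an action if $y\in\mathsf Q$ and $\Delta\le\eta b^{-1/2}$. Let $n$ be the number counted by time $t$.

*Step 1: no design beats the uniform one.* Let $t\le t_1$. Let $\Gamma$ be the minimal $k'$-norm extension of the planar function with Fourier transform $(n/w^2+1/\mathsf S)^{-1}$. Then
$$\rho\|\Gamma\|_{k'}^2+\frac n{w^2}\int_{\mathbb R^2}\Gamma^2=\Gamma(0)=\max|\Gamma|=V(n).$$
Cut $\Gamma$ off at radius $r$ and center it at $y^-$, obtaining $\Gamma_y$. By Fact 1(d), rescaled, the cutoff multiplies the norm by at most $1+C/K$. We use only those $y\in\mathsf Q$ at distance at least $r$ from the boundary.

By Fact 1(a), projecting a counted action or a ridge point to the floor changes $\Gamma_y$ by at most $a^c\eta\sqrt V$. By Lemma 5(a), the uncounted actions in its support number $\lesssim b^{1/3}\eta^{-2}$. So the average of $\|\Gamma_y\|_t^2$ is at most $(1+\xi)V$. Also, $|\bar\theta_z\Gamma_y|\le CV/K^2$. The inequality $\sigma_t(\Lambda)^2\ge2\Lambda\Gamma_y-\|\Gamma_y\|_t^2$ now gives
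$$\operatorname*{avg}_{y\in\mathsf Q}\sigma_t([y^+]-\bar\theta_z)^2\ge(1-\xi)V(n)-a^c\eta^2.\tag6$$
With (4), this shows that $V(n)\le(1+\xi)s_t^2$. When $s_t>\eta/b$, that bound is trivial.

*Step 2: no design gains more information than the uniform one.* Now let $t\ge t_0$. Step 1 gives $\ell_n\lesssim r'/K$, so $\int_0^nV\asymp nV(n)\asymp(w/\ell_n)^2\ge K^5$. We claim that the counted actions satisfy
$$\log\det(I+\mathbf K/\rho)\le(1+\xi)\int_0^nV.\tag7$$

First project them to the floor. By Taylor expansion at $z^-$, the functionals change by a family of bounded rank plus remainders of norm $a^c\eta$. This costs a factor $1+1/K$ and an additive term $\lesssim1$.

Next split $k=k'+(k-k')$. On the plane, $k-k'$ has spectral density at most $Cr'^{-2\alpha_0}(1+|\zeta|^2)^{-\nu-\alpha_0-1}$. Lemma 1(b), with squares of side $K^c\ell_n$ for a small $c$, bounds its contribution by $\xi(w/\ell_n)^2$.

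Finally, periodize $k'$ with period $w+r$. This changes Gram entries by $O(e^{-cK})$. Hadamard's inequality in the Fourier basis bounds the resulting log-determinant by $\sum\log(1+n\mathsf S(\zeta)/w^2)$ over $\zeta\in\frac{2\pi}{w+r}\mathbb Z^2$. By monotonicity of $\mathsf S$, the terms off the axes sum to at most $(1+1/K)^2\int_0^nV$. The axes contribute $\lesssim w/\ell_n$. This proves (7).

*Step 3: comparison.* By (3) and Step 1, the $l$th counted action has squared width at least $(1-\xi)\max\{V(l-1),s_t^2\}$. Lemma 1(a) and (7) give
$$\int_0^n(s_t^2-V)_+\le\xi nV(n).$$
Since $V(l)\le nV(n)/l$ for $l\le n$, this forces $s_t^2\le(1+\xi)V(n)$. The left side of (6) is therefore at least $s_t^2-\xi\eta^2$.

Up to $\xi\eta^2$, that same quantity equals both
$$\operatorname{avg}\sigma_t(y^+)^2-\sigma_t(\bar\theta_z)^2\quad\text{and}\quad\operatorname{avg}\sigma_t(y^-)^2-\sigma_t(G_z+\bar\theta_z)^2.$$
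By (4), the two averages are at most $s_t^2+\xi\eta^2$ and $(s_t+\gamma_z)^2+\xi\eta^2$. Both claims follow. ∎

Say that time $t$ has *angle* $\varepsilon$ if $|\langle F,\phi_{\mathbf c}\rangle_t|\le\varepsilon\|F\|_t\|\phi_{\mathbf c}\|_t$ for all $F\in\ker G$ and all $\mathbf c$. For a confined run and $\varepsilon\le\frac12$, this implies, for $\Lambda\in\{\theta_x,D_x\}$,
$$\sigma_t(G_j)^2=(1+O(\varepsilon^2+\xi))(Q_t^{-1})_{jj},\qquad|\mathrm{cov}_t(G_j,\Lambda)|\le\sigma_t(G_j)\big(2\varepsilon\sigma_t(\Lambda)+b^2\eta\big).\tag8$$
The first statement follows from Lemma 5(b). For the second, write the representer of $G_j$ as $\phi_{\mathbf c}+F$ with $F\in\ker G$. The representer is orthogonal to $F$, so $\|F\|_t\le2\varepsilon\sigma_t(G_j)$. Also $|\Lambda\phi_{\mathbf c}|\le Cb^3|\mathbf c|$ and $|\mathbf c|\lesssim_M\eta\sigma_t(G_j)$.

If every $p_j\gtrsim\eta^{-2}$, then Lemma 4(a) and the Schur complement formula give
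$$Q_t\gtrsim\eta^{-2}I,\qquad|p_j(Q_t^{-1})_{jj}-1|\lesssim\kappa^4.\tag9$$

**Lemma 9.** Let $P_t$ be the precision matrix of $G$. For $t_0\le t\le t_1$, we have $P_t\succeq(1-N^{-3})Q_t$, and $t$ has angle $1/N$. Moreover,
$$p_j(t_1)\gtrsim\eta^{-2},\qquad\beta_{t_1}p_j(t_1)^{-1/2}-\eta_j\gtrsim\mu\eta.\tag{10}$$

*Proof.* Lemma 5(b) gives $P_t\preceq(1+\xi)Q_t$. Let $\|F\|_{t_0}\le1$. By Lemma 8, $|g_F|\lesssim M^{-1/4}R^{\nu-1}$ at the anchors. Bumps of radius $R/4$ and norm $\lesssim M^{-1/4}$ remove these values without affecting the sources. Hence $\|\phi_{GF}\|_0-1\lesssim M^{-1/4}$ by Lemma 4(a). Lemmas 3(b) and 7 give $n_j(t_0)(G_jF)^2\lesssim M^{-1/2}$. Thus $P_{t_0}\succeq(1-M^{-1/5})Q_{t_0}$.

After $t_0$, an action in $B_j$ raises $\log\det Q_t$ by at most $(Q_t^{-1})_{jj}\le(1+\xi)\sigma_t(G_j)^2$. By Lemma 1(d) and (5), it raises $\log\det P_t$ by at least $(1-\xi)(\gamma_j^2+2\gamma_js_t)$. By Lemma 8, the first increment exceeds the second by at most $\xi\eta^2$. Other actions leave $Q_t$ fixed and increase $P_t$. Since $n_j\lesssim\eta^{-2}$,
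$$\log\det Q_t-\log\det P_t\le2NM^{-1/5}+\xi.$$
Together with $P_t\preceq(1+\xi)Q_t$, this gives $P_t\succeq(1-N^{-3})Q_t$. So $\|\phi_{\mathbf c}+F\|_t^2\ge(1-N^{-2})\|\phi_{\mathbf c}\|_t^2$ for all $F\in\ker G$, which is the angle bound.

Whenever $s_t\lesssim\eta$, Lemma 8 gives $1/p_j\le(Q_t^{-1})_{jj}\lesssim\eta^2$ for all $j$. This proves the first part of (10), and shows that $n_j(t_1)\gtrsim\eta^{-2}$.

Let $X_{t+1}$ be the last action in $B_j$ up to $t_1$. Then $t\ge t_0$ and $\sigma_t(G_j)\lesssim\eta$. Expanding $\sigma_t(G_j+\theta_x)^2$ in (5) and using (4) and (8), we get
$$\sigma_t(G_j)^2\ge\gamma_j^2+\gamma_js_t.$$
So $s_t\lesssim\eta$, and (9) applies. The second part of (10) follows from $s_t\ge\mu\eta$, $\kappa^4=N^{-0.03}\mu$ and $\beta_{t_1}\ge\beta_t$. ∎

The last lemma shows that ridge values at different sources are not strongly aligned.

**Lemma 10.** For each source $j$, take any $y_j$ with $y_j^-\in B_j$ and $W(y_j^+)\lesssim\mu\eta$. Then $\sum_jF(y_j^+)^2\lesssim(\mu\eta)^2\|F\|_{t_1}^2$ for all $F\in H$.

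*Proof. Step 1: actions lie close to the floor or the ridge.* Call an action $x=X_{t+1}$, with $t<t_1$, *fine* if its nearest site is a source and both $\Delta(x)$ and its width $s$ are at most $\eta b^{-1/2}$. Let $x^\circ=y^-$ if $x$ is in a pit, and $x^\circ=y^+$ otherwise. Put $\mathsf D=[x]-[x^\circ]$. We claim that $\sum\sigma_t(\mathsf D)^2\lesssim1$ over fine actions.

Assume $x\ne x^\circ$, and let $\Theta=\max\{1,\sqrt{s/E(x)}\}$. The segment from $x^\circ$ to $x^\circ+\Theta(x-x^\circ)$ has length at most $b^{13}\delta$, and $|f|\lesssim s$ on it. As $\lambda_t\lesssim s$, inequality (2) gives $\sigma_t\lesssim s$ there. Taylor expansion and Markov's inequality yield
$$\sigma_t(\mathsf D)^2\lesssim sE(x)+a^c\eta^2.$$
Since $I_t(x)\ge I_t(x^\circ)$,
$$E(x)-b's\le\beta_t\big(\sigma_t(x)-\sigma_t(x^\circ)\big)\le\beta_t\,\mathrm{cov}_t(x,\mathsf D)/s.$$
Let $\Psi$ be the Taylor coefficients at the origin of order less than $\nu$. The functional $\mathsf D$ is within $L^C|x-x^\circ|(Na)^{\nu-1}\le b^3\eta$ of their span. If $\mathsf v^2$ is the variance explained by $\Psi$, we get $\sigma_t(\mathsf D)^2\lesssim\mathsf v\,\sigma_t(\mathsf D)+b's^2$. Hence $\sigma_t(\mathsf D)^2\lesssim\mathsf v^2+b's^2$, and Lemmas 1(d) and 5(a) prove the claim.

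*Step 2: localization.* Let $\|F\|_{t_1}\le1$. Apply Fact 1(c) to the balls of radius $(\eta/b)^{1/\nu}$ around the sources, which contain the points $y_j^+$. Define
$$F_j(x)=\chi_j(x)\big(F(x)-\pi_j(x)+\pi_j(y^+)\big).$$
On the support of $\chi_j$, (4) gives $|F(y^+)|\lesssim\eta$. This bounds the polynomial $\pi_j(y^+)$, and Fact 1(a,b) gives $\|F_j\|_H\lesssim\|\chi_j(F-\pi_j)\|_H+b$. So $\sum_j\|F_j\|_0^2\lesssim1$ and $|F_j|\lesssim\eta/b$.

We now bound $\sum_j\sum_{i\le t_1}F_j(X_i)^2$. By Lemma 5(a), actions with $\Delta>\eta/b^2$ contribute $\lesssim b$. All others are within $C\delta$ of their ridge point, so $|F_j(x)|\le|F(y^+)|+a^c\eta$. Those that are not fine contribute $\lesssim b^{1/3}$. For fine actions,
$$F(y^+)=F(x)-\mathsf DF-\mathbf 1\{x\in B_j\}G_jF+O(a^c\eta).$$
Each term has square sum $\lesssim1$, by Step 1 and Lemma 9. Thus $\sum_j\|F_j\|_{t_1}^2\lesssim1$. Finally, $|F(y_j^+)|=|F_j(y_j^+)|\lesssim\mu\eta\|F_j\|_{t_1}$ by (4). ∎

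## C Proof of Theorem 1

**The good event.** At time $t$, let $S_j$ be the total noise in $B_j$, and let $n_j'$ be the number of nonzero terms in it. Let $S_j^*$ be the maximum modulus of the whole stopped walk. These quantities vanish for $j\notin J$.

The gambler's ruin formulas give $\mathbb E\sum_jn_j'\lesssim N\mu/\eta^2$ and $\mathbb ES_j^*\lesssim\mu/\eta$. Define the functional-valued martingale
$$Z_t=\sum_{i\le t}\epsilon_i\theta_{X_i}\mathbf 1\{\Delta(X_i)\le4L\mu\eta\}.$$
By (4), its increments have $\sigma_{t_1}$-norm $\lesssim\mu\eta$. With probability at least $1-1/L$, for all $t$,
$$\Big|\sum S_j\Big|+\frac{\sqrt N}{\omega_0\eta^2}\Big|\sum\omega_j\eta_j^2S_j\Big|+\eta\Big|\sum(S_j^2-\tau^2n_j')\Big|\lesssim\frac{\sqrt{N\mu}}\eta,\qquad\sigma_{t_1}(Z_t)\lesssim\sqrt{N\mu^3},\tag{11}$$
$$\sum_jS_j^*\lesssim\frac{N\mu}\eta,\qquad\max_j\sum_l|\Omega_{jl}|S_l^*\lesssim\frac{\kappa^2\sqrt N\mu}{\eta^3}.\tag{12}$$
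Here (11) is Doob's $L^2$ inequality, and the first part of (12) is Markov's inequality. The second part is Bernstein's inequality for the independent variables $S_l^*\le A$. It uses $\sum_l|\Omega_{jl}|\le\sqrt N\|\Omega\|$ and $\sqrt N\mu=N^{0.13}$. We work on this event.

**The induction.** Put $\bar c_j=S_j/p_j$. By (10) and the choice of $C_6$, we have $|\bar c_j|\le\eta/200$. We prove the following for every $t\ge t_1$.

1. The run is confined up to $t$, and all earlier times are tame.
2. Each action $x=X_{i+1}$ in a source pit, with $t_1\le i<t$, has $\Delta(x)\le4L\mu\eta$ and $\sigma_i(D_x)\le\xi\eta$.
3. For every source, $\bar c_j+\beta_tp_j^{-1/2}\ge\eta_j-\eta N^{-0.04}$.

These hold at $t_1$ by Lemmas 7 and 9. Assume they hold at $t$. Then $\eta^{-2}\lesssim p_j\lesssim\eta^{-2}$.

*Step 1: time $t$ is tame.* Let $F\in\ker G$ with $\|F\|_t\le1$. At each action in item 2, $F(x)=F(y^+)+O(\xi\eta)$. Apply Lemma 10 to the largest such value in each pit, and use Lemma 9 for the actions up to $t_1$. With Lemma 5(b), this gives $|\langle F,\phi_{\mathbf c}\rangle_t|\lesssim\mu|\mathbf c|/\eta$. So $t$ has angle $\lesssim\mu$.

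Write $f_t-f=\phi_{\mathbf c}+e$ with $Ge=0$. By (1) and item 2,
$$\langle\phi_{\mathbf c}+e,F\rangle_t=S\cdot GF+Z_tF-\langle f,F\rangle_0.$$
Test this with $F=e$ and with the functions $\phi_{\mathbf c'}$. Since $|S|\lesssim\sqrt{N\mu}/\eta$ by (12), we obtain
$$|\mathbf c|\lesssim\eta\sqrt{N\mu},\qquad\|e\|_t+\eta^{-1}|\mathbf c-Q_t^{-1}S|\lesssim\sqrt{N\mu^3}=N^{-0.055}.$$
Let $\Omega'$ be the off-diagonal part of $\Omega$. Then $Q_t^{-1}S=\bar{\mathbf c}-\operatorname{diag}(p_j)^{-1}\Omega'\bar{\mathbf c}$, up to a vector of norm $\lesssim\kappa^4|\bar{\mathbf c}|\lesssim\eta N^{-0.085}$. With (12), this gives
$$|\mathbf c-\bar{\mathbf c}|_\infty\lesssim\eta N^{-0.055},\qquad|\mathbf c-\bar{\mathbf c}|\lesssim\eta N^{0.115}.\tag{13}$$
Hence $t$ is tame.

If also $\lambda_t\lesssim\eta/b$, then for every source $j$ and every $x\in B_j$,
$$I_t(\theta_x)\le\lambda_t+\xi\eta,\qquad I_t(G_j)\le\lambda_t+\xi\eta.\tag{14}$$
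The first bound is Lemma 6 and sublinearity. The second also uses Lemma 8 and the identity $G_j=\operatorname{avg}[y^-]-\bar\theta_j-\operatorname{avg}(G_y-G_j)$.

*Step 2: items 2 and 3 persist.* Item 3 can only improve when $\beta_t$ grows. So it suffices to treat the case $x=X_{t+1}\in B_j$.

There is a time $i\in[t_1,t]$ with $\lambda_i\le2\beta_i\mu\eta$ and $\beta_t\le(1+a^c)\beta_i$. Indeed, take the round supplied by Lemma 5(c), or $t_1$ if that is later. In the first case, (4) at time $t_1$ bounds the width of that round's action.

Put $\sigma_G=\sigma_t(G_j)$ and $\sigma_\theta=\sigma_t(\theta_x)$. Applying (2) and Lemma 6 at time $i$ gives
$$\beta_t\sigma_G\le1.1\eta_j,\qquad\beta_t\sigma_\theta\le1.1\Delta(x)+3\beta_t\mu\eta.$$
In particular, $\lambda_t=I_t(x)\lesssim\eta/b$. By (8),
$$\sigma_t(x)\le\max\{\sigma_G,\sigma_\theta\}+\tfrac12\min\{\sigma_G,\sigma_\theta\}+b^2\eta.$$
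Comparing $I_t(x)=\lambda_t$ with the two bounds in (14) gives
$$\eta_j-c_j\le\beta_t(\sigma_t(x)-\sigma_\theta)+\xi\eta,\qquad\Delta(x)\le\beta_t(\sigma_t(x)-\sigma_G+0.01\sigma_\theta)+\xi\eta.$$
If $\sigma_\theta\ge\sigma_G$, the first inequality would give $0.98\eta_j\le0.56\eta_j$. So $\sigma_\theta<\sigma_G$. The second then gives $\Delta(x)\le4\beta_t\mu\eta$, and hence $\sigma_\theta\le8\mu\eta$.

The first inequality also gives $c_j+\beta_t\sigma_G\ge\eta_j-\xi\eta$. By (8), (9) and (13), this proves item 3 at time $t+1$, since one observation changes its left side by $\lesssim\eta^2$.

Finally, $I_t(x)\ge I_t(y^-)$ and (8) give
$$-D_xf_t\le\beta_t\frac{\mathrm{cov}_t(x,D_x)}{\sigma_t(x)}\le\tfrac12\beta_t\sigma_t(D_x)+\xi\eta.$$
Since $I_t(D_x)\le b^2\eta$, we get $\sigma_t(D_x)\le\xi\eta$. This proves item 2.

*Step 3: if $\lambda_t\le\eta/N$, then $X_{t+1}\notin B_*$.* By (14), (8), (9) and (13), there are numbers $\mathrm{err}_j\ge0$ with
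$$\bar c_j+\beta_tp_j^{-1/2}\le\eta_j+\mathrm{err}_j,\qquad\max_j\mathrm{err}_j\le\eta N^{-0.04},\qquad\sum_j\mathrm{err}_j\lesssim\eta N^{0.615}.\tag{15}$$

We first show that the walks have moved. If walk $j$ has not stopped, then $p_j=p_j(t_1)+n_j'$. For $C_6$ large, (10) and (15) then give
$$S_j+A'\lesssim\eta n_j'+\mathrm{err}_j/\eta^2.$$
If it has stopped, then $S_j+A'\le2S_j^2/A$. Sum over $J$ and use (11). Since $|J|A'\gtrsim N^{0.63}/\eta$, the error terms are negligible, and
$$\sum_jS_j^2\gtrsim N\mu/\eta^2.\tag{16}$$

Next, item 3 and (15) show that $1/p_j$ is within $L^C\eta^2N^{-0.04}$ of $(\eta_j-\bar c_j)^2/\beta_t^2$. Multiplying by $S_j$ exposes the selection bias:
$$\bar c_j\le\frac{\eta_j^2S_j}{\beta_t^2}-\frac{\eta_jS_j^2}{\beta_t^2p_j}+L^C\eta^2N^{-0.04}|S_j|.$$
Multiply by $\omega_j$ and sum over $J$. By (11), (12) and (16), the middle term dominates, so
$$\omega\cdot\bar{\mathbf c}\le-L^{-C}\omega_0\eta N^{0.13}.$$

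Now consider
$$I_t(G_*)=G_*f+\omega\cdot\bar{\mathbf c}+\omega\cdot(\mathbf c-\bar{\mathbf c})+G_*e+\beta_t\sigma_t(G_*).$$
The first term is at most $3b\eta$. The third is $\lesssim\omega_0\eta N^{0.115}$ by (13). Lemma 3(c) and the angle bound give $\sigma_t(G_*)\lesssim\omega_0\eta N^{0.1}$, which controls the last two. Hence $I_t(G_*)\le-b\eta$. By Lemma 6, every $x\in B_*$ satisfies
$$I_t(x)\le I_t(y^+)+I_t(G_*)+3b^2\eta<\lambda_t.$$

*Step 4: item 1 persists.* The reverse of (2) gives $1.01\beta_t\sigma_t(x)\ge\lambda_t-f(x)-\phi_{\mathbf c}(x)$ at $x=X_{t+1}$. Outside $B_*$, the right side is at least $|f(x)|/2$, by Lemmas 2 and 4. Inside $B_*$, Step 3 gives $\lambda_t>\eta/N$, so the right side is at least $|f(x)|+\eta/(2N)$. This closes the induction.

**Conclusion.** The run is confined forever. By Lemma 5(a), at most $b^{-3}\eta^{-2}$ actions lie in $B_*$. By Lemma 2, every other action costs at least $b\eta$, and $\|f\|_H\le D$ for large $L$. Therefore
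$$R_T\ge b\eta\,(T-b^{-3}\eta^{-2}).$$
Since $b$ and $\eta$ are fixed negative powers of $L$, and $R_T\ge0$, the theorem follows. ∎

## D Proof of Theorem 2

Let $C$ be as in Theorem 1, and choose $L$ with $L^C\asymp T^{\nu/(4\nu+2d)}$. Put $\beta=\beta_{\lceil T/2\rceil}$.

If $\beta\le\epsilon_0\sqrt L$, then $\rho\le L$. Theorem 1 at horizon $\lceil T/2\rceil$ gives $R_T\ge cT^{1-\nu/(4\nu+2d)}$, which suffices.

Otherwise, use zero noise. Put
$$\ell_T=(\rho/T)^{1/(2\nu+d)},\qquad s=c\,\ell_T^\nu/\sqrt\rho,\qquad r=\log^{-2}T.$$
Let $f$ be a nonnegative bump of radius $r$ and height $\eta_T=\min\{cr^\nu,\beta s/4\}$. For small $c$, we have $\|f\|_H\le\min\{D,\epsilon_0/2\}$. Equation (1) then gives $|f_t-f|\le\beta_t\sigma_t/2$.

Some cube of side $\ell_T$ outside the bump receives $O(T\ell_T^d)$ actions. By Fact 1(b), $\sigma_t\ge s$ at its center for all $t\le T$, so $\lambda_t\ge\beta_ts/2$. Every action in the bump after time $\lceil T/2\rceil$ therefore has width at least $s/6$. By Lemma 1(c), there are $O(Tr^d\log T)=o(T)$ such actions.

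Hence $R_T\ge\eta_TT/4$. Using $\rho\le(\beta/\epsilon_0)^2$, we obtain
$$R_T\ge cT\min\Big\{\log^{-2\nu}T,\ (\beta^2/T)^{\frac\nu{2\nu+d}}\Big\}.$$
Since $\beta^2>\epsilon_0^2L$, this exceeds the minimax rate by a power of $T$ depending only on $\nu$ and $d$. ∎
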